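# On the size of formulations for a virtual network functions placement and routing problem: a tight trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the single service Virtual Network Functions placement and routing problem, every demand must follow a simple path through a service instance, and the number of instances is minimized. Addis, Carello and Gao proved that the Split Path formulation gives a bound at least as good as the Placement and Routing one. We determine how much further a formulation of given size can go. The benchmark is the exponentially large path formulation, and we consider formulations in which demand volumes and capacities appear only in the capacity constraints. For uncapacitated services, $n$ nodes and at most $n^2$ demands, the best formulation of size $S$ falls short of the path bound by $\Theta(n/\log S)$ in the worst case, for $S$ between a fixed polynomial and a fixed exponential in $n$. The lower bound covers semidefinite formulations and holds on bidirected biconnected networks with uniform link capacity. It builds on a recent theorem of Pelleriti and Pokutta. The matching upper bound is attained by a new linear strengthening of Split Path. In particular, the optimal loss at polynomial size is $\Theta(n/\log n)$, whereas Split Path loses $\Theta(n)$.

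*Keywords:* Virtual Network Functions, ILP formulations, Extended formulations, Location, Network routing

## 1. Introduction

Services such as firewalls can be run as software, in the form of Virtual Network Functions (VNFs). An operator must then decide where to install them and how to route each demand through them. Exact methods rely on integer programming, so their performance depends on the continuous relaxation of the chosen formulation.

### 1.1. Modeling paradigms: arc flows vs paths

Addis, Carello and Gao [1] study the version with one service, capacitated links and simple paths. They compare two compact arc flow models, Split Path (SP) and Placement and Routing (PR). They prove that the SP bound is never worse than the PR bound, and they add two families of valid inequalities and a preprocessing based on articulation points.

The alternative is to use one variable for each simple path with a service node on it. This path formulation (PF) describes the convex hull of the choices of each demand. It therefore implies every inequality that is valid for a single demand, but it has exponential size.

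### 1.2. A short literature review

Path-based formulations for a variant with service chains and latency constraints are developed in [10]. For virtual network embedding, the weakness of the flow formulation is analyzed in [13], and valid inequalities are given in [4]. The complexity of routing through waypoints, and its link with disjoint paths, is studied in [3].

Lower bounds for arbitrary formulations go back to Yannakakis [16] and Fiorini et al. [6]. Göös, Jain and Watson [8] obtained an exponent $\Omega(n/\log n)$ for sparse stable set polytopes. Building on Kothari and Lin [9], Pelleriti and Pokutta [12] recently obtained a linear exponent for approximate linear and semidefinite formulations of sparse parity systems.

### 1.3. Some remarks on the current state of the art

The results on VNF placement concern particular formulations. They do not say whether some other compact model could be nearly as strong as PF. The general lower bounds concern optimization over one polytope. They do not say how many service instances a weak routing model can miss, in a network where all arcs have the same capacity and every link works in both directions. We know of no earlier size-dependent bound for this problem, in either direction.

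### 1.4. Paper contribution

We consider formulations that may depend arbitrarily on the network and on the endpoints of the demands. Volumes and capacities enter only through the capacity constraints, as they do in SP, PR and PF. Our results are the following.

- SP can give the bound $2$ when the PF bound is linear in $n$, even with the inequalities and the preprocessing of [1] (Example 2.1).
- For every perfect square $r$ between $\log_2 n$ and $n$, SP has a linear strengthening of size $2^{O(r)}$ per demand. With uncapacitated services, its bound is within $2n/r$ of the PF bound (Theorem 3.1).
- For $S$ up to $2^{\Omega(n)}$, there is a network on which every linear or semidefinite formulation of size $S$ gives a bound of at most $2$ on some instance whose PF bound is $\Omega(n/\log S)$. On that instance PF is within a constant factor of the optimum (Theorem 4.1).

The last two results match up to a constant factor (Corollary 4.3).

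Section 2 defines the problem and a family of networks. Section 3 presents the new formulation, whose analysis is completed in Appendix A. Section 4 proves the lower bound, and Section 5 concludes.

## 2. Problem description and properties

The network is a directed graph $G(N,A)$ with $n$ nodes. Every arc has capacity $u$ and every service instance has capacity $q$. Demand $k\in D$ has origin $o_k$, destination $t_k\ne o_k$ and volume $d_k>0$.

A *served path* for $k$ is a pair $(P,i)$, where $P$ is a simple $o_k$–$t_k$ path and $i$ is a node of $P$. Each demand must receive a served path, the capacities must be respected, and the number of service nodes must be minimized. We denote the optimum by OPT. Services are *uncapacitated* if $q\ge\sum_k d_k$.

### 2.1. General remarks

A *layout* consists of $G$ and the pairs $(o_k,t_k)$. An instance adds $d$, $u$ and $q$. We use the variables $x^k_a$ (demand $k$ uses arc $a$), $z^k_i$ (demand $k$ is served at $i$) and $y_i$ (a service is installed at $i$). Let $\mathcal X$ be the set of binary vectors $(x,y,z)$ in which every $(x^k,z^k)$ encodes a served path and $z^k\le y$.

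**Definition 2.1.** A *formulation* of a layout is a subset $F$ of the unit cube that contains $\mathcal X$. It is *linear of size $S$* if it is a projection of a set defined by linear equations and $S$ linear inequalities. It is *semidefinite of size $S$* if the inequalities are replaced by a linear matrix inequality of order $S$. Its bound on an instance is

$$v(F)=\inf\Big\{\sum_i y_i:\ (x,y,z)\in F,\ \ \sum_k d_kx^k_a\le u\ \ \forall a\in A,\ \ \sum_k d_kz^k_i\le q\ \ \forall i\in N\Big\}.$$

The constraints defining $F$ may couple different demands. Two formulations are of special interest.

- **SP.** Here $\sum_i z^k_i=1$, $z^k\le y$ and $x^k=x^{k1}+x^{k2}$. The flow $x^{k1}$ sends $z_i^k$ from $o_k$ to each node $i$, and the flow $x^{k2}$ sends $z^k_i$ from each $i$ to $t_k$. At most one unit of $x^k$ enters any node, and at most one unit leaves it.
- **PF.** Here $z^k\le y$, and $(x^k,z^k)$ is a convex combination of served paths. We read this combination as a probability distribution.

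The two valid inequalities of [1] depend on the volumes, so we check them separately. VI1 is $\sum_k d_kz^k_i\le\bar q_iy_i$. We only need that $\bar q_i$ is at least the minimum of $q$ and of the capacity entering $i$ plus the volume originating at $i$. VI2 is $\sum_i y_i\ge\lceil\sum_k d_k/q\rceil$.

### 2.2. A family of biconnected networks

We show how a bidirected network with uniform capacity can imitate one-way arcs with prescribed capacities.

Let $H$ be a weakly connected digraph with three distinct marked nodes $s,t,h$, in which every node meets at least two arcs. Take $T$ copies of $H$, identify their nodes $h$, and add a node $h'$. We call $h$ and $h'$ the *hubs*. Then, in every copy:

- replace each arc $e=(i,j)$ by a path $i,e_1,e_2,e_3,e_4,e_5,j$;
- join $h'$ to $e_1$, $e_3$ and $e_5$;
- join $s$ to $t$.

Every link is a pair of opposite arcs. We set $u=2$ and let services be uncapacitated.

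Each copy has a *main* demand of volume $1$ from $s$ to $t$. Each arc $e$ of each copy has a number $\xi_e\in[0,1]$ and the four *auxiliary* demands of Table 1. Only the volumes depend on $\xi$. The last column of the table is used in the proof below.

| Origin | Destination | Volume | Reference route | Weight |
|---|---|---|---|---|
| $e_4$ | $e_5$ | $2$ | $e_4,e_3,h',e_5$ | $2+\chi_e$ |
| $e_1$ | $e_2$ | $2$ | $e_1,h',e_3,e_2$ | $2+\chi_e$ |
| $e_5$ | $h'$ | $2$ | $e_5,h'$ | $1$ |
| $h'$ | $e_3$ | $2-\xi_e$ | $h',e_1,e_2,e_3$ | $\chi_e$ |

*Table 1: Auxiliary demands of arc $e$.*

A *reference point* is a vector $(x,y,z)$ in the unit cube that satisfies the following linear equations.

- The vector $y$ is the indicator of $\{h,h'\}$.
- Each auxiliary demand follows its reference route and is served at $h'$.
- Each main demand is served at $h$. For every arc $e$ of its copy, its flow has a common value $\xi'_e$ on the six arcs that follow $e$ in the original direction. Its flow is zero on all other arcs.

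**Property 2.1.** Let $g=|N(H)|-1+5|A(H)|$.

1. The network is biconnected, has $gT+2$ nodes and at most $gT$ demands, and $\mathrm{OPT}\le T+1$.
2. A reference point with $\xi'\le\xi$ has value $2$ and satisfies the capacity constraints, VI1 and VI2.
3. Let $\chi\in[0,1]^{A(H)}$ be such that every simple $s$–$t$ path of $H$ through $h$ has $\chi$-weight at least $1$. Then, summing over the arcs of all copies,
$$v(\mathrm{PF})\ge\frac17\Big(T-\sum_e\chi_e\xi_e\Big).$$

*Proof.* The network remains connected without $h'$. Every other node is adjacent to $h'$ or has two neighbors adjacent to $h'$. Hence the network is biconnected. The counts are immediate.

The reference routes are arc-disjoint. They meet the main flows only on $(e_1,e_2)$ and $(e_2,e_3)$, where they leave the spare capacity $\xi_e$. This gives the capacity constraints in item 2. The volume served at $h$ is $T$, which is less than the capacity entering $h$. Every demand served at $h'$ starts there or enters it. Thus VI1 holds, and VI2 reads $2\ge1$. For an integer solution, use the reference routes, send each main demand on its link $st$, and install services at $h'$ and at every copy of $s$.

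For item 3, give weight $1$ to $(e_4,e_3)$, to $(e_3,e_2)$ and to every arc entering $h'$. Add $\chi_e$ to the weight of the three arcs entering $e_3$. All other arcs have weight $0$. Take a feasible solution of PF, and let $Y$ be the sum of $y$ over the nodes other than the hubs. By the link capacities, the total weighted load is at most $\sum_e(10+6\chi_e)$.

We claim that every simple path of an auxiliary demand has at least the weight shown in Table 1, except for the one-arc paths $e_4,e_5$ and $e_1,e_2$.

- Any other path from $e_4$ to $e_5$ starts with $(e_4,e_3)$ and continues to $h'$ or to $e_2$.
- Any other path from $e_1$ to $e_2$ ends with $(e_3,e_2)$. It reaches $e_3$ either from $e_4$ or from $h'$, and in the latter case it has entered $h'$.
- The last two demands must enter $h'$ and $e_3$, respectively.

The two exceptional paths must be served at their endpoints. Their probabilities are therefore at most $y_{e_4}+y_{e_5}$ and $y_{e_1}+y_{e_2}$. Since $2(2+\chi_e)\le6$, the weighted load of the auxiliary demands is at least

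$$\sum_e(10+6\chi_e-\chi_e\xi_e)-6Y.$$

Next, every path of a main demand that visits a hub has weight at least $1$. This is clear if it visits $h'$. Otherwise it stays in its copy, because it can visit $h$ only once, and it traverses subdivided arcs completely. If it traverses one of them backwards, it pays $1$. If not, it is a simple directed path of $H$ through $h$, and it pays its $\chi$-weight.

A path that visits no hub is served inside its own copy. Hence the weighted load of the main demands is at least $T-Y$. Comparing the loads with the capacities gives $7Y\ge T-\sum_e\chi_e\xi_e$. ∎

**Example 2.1.** Let $H$ be the union of the four directed paths

$$s,1,2,h,\qquad s,3,4,h,\qquad h,1,3,t,\qquad h,2,4,t.$$

A simple path from $s$ to $h$ contains both $1$ and $2$, or both $3$ and $4$. A path from $h$ to $t$ leaves $h$ towards $1$ or $2$ and enters $t$ from $3$ or $4$. So no simple $s$–$t$ path visits $h$, and $\chi=0$ is admissible.

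Take $\xi=1/2$. Sending half a unit on each of the four paths gives a reference point that belongs to SP. As $g=66$, we obtain

$$v(\mathrm{SP})\le2,\qquad v(\mathrm{PF})\ge (n-2)/462.$$

VI1 and VI2 do not cut off this point, and there is no articulation point to preprocess.

## 3. Mathematical formulation

We now strengthen SP. Let $r$ be a perfect square with $\log_2n\le r\le n$. The new constraints are written separately for each demand, so we fix one and put $s=o_k$ and $t=t_k$. As in the Sherali–Adams hierarchy [14], they require consistency among several partial descriptions of a path. The descriptions combine color coding [2] with polynomial checksums.

**Signatures.** Arrange $r$ colors in a $\sqrt r\times\sqrt r$ array. By [11], one can construct in time $2^{O(r)}$ a family of colorings $\kappa$ of $N$ such that every set of $r$ nodes receives distinct colors under one of them.

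Choose a prime $p\in[4r^5,8r^5]$. Since $n\le2^r$, we can assign to the nodes distinct polynomials $f_v\in\mathbb F_p[X]$ of degree at most $r$ with zero constant term. A *seed* $\theta\in\mathbb F_p^{\sqrt r}$ has one entry for each column of the array.

Fix $\kappa$ and $\theta$, and let $B$ be a set of nodes with distinct colors. The *checksum* of a row is the sum of $f_v(\theta_{\mathrm{col}(v)})$ over the nodes $v\in B$ whose color lies in that row. Here $\mathrm{col}(v)$ is the column of $\kappa(v)$. The *signature* $\sigma(B)$ consists of the set $\kappa(B)$ and the $\sqrt r$ checksums. There are at most $2^rp^{\sqrt r}=2^{O(r)}$ signatures.

**Views.** Let $\Omega$ be the set of tuples $(v_0,\dots,v_n;i)$ with the following properties:

- $v_0=s$ and $v_{n-1}=v_n=t$;
- $(v_\ell,v_{\ell+1})\in A$ if $v_\ell\ne t$, and $v_{\ell+1}=t$ otherwise;
- $i$ is one of the nodes $v_\ell$.

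These are served walks, padded with copies of $t$.

For $0\le j<r$, put $\sigma_j=\sigma(\{v_0,\dots,v_j\})$ if the $j+1$ colors $\kappa(v_0),\dots,\kappa(v_j)$ are distinct, and $\sigma_j=\bot$ otherwise. For a color $\gamma$, let $b_{j,\gamma}$ be the node of that color among $v_0,\dots,v_j$. It is $\bot$ if there is no such node or if $\sigma_j=\bot$. Each choice of $\kappa,\theta,j,\gamma$ and $0\le\ell<n$ defines a *view*

$$(\sigma_j,\ b_{j,\gamma},\ v_j,\ v_{j+1},\ v_\ell,\ v_{\ell+1},\ i).$$

A value of this view is *impossible* if $\ell>j$ and $b_{j,\gamma}=v_\ell\ne t$. Such a value exhibits a repeated node.

**Constraints.** Introduce one variable for each value of each view. Every element of $\Omega$ defines a binary vector of these variables. We require the variables to lie in the linear span of these vectors, which is a system of equations. Equivalently, the variables are the marginals of a signed measure on $\Omega$. We write $\tilde E$ for integration against that measure and impose:

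1. $\tilde E\,1=1$;
2. all variables are nonnegative, and those of impossible values are zero;
3. $\sum_{\ell<n}\tilde E\,\mathbf 1[v_\ell=v]\le1$ for every node $v\ne t$;
4. $x^k_a=\sum_{\ell<n}\tilde E\,\mathbf 1[(v_\ell,v_{\ell+1})=a]$ and $z^k_v=\tilde E\,\mathbf 1[i=v]$.

We denote by $\mathrm{SP}[r]$ the result of adding these constraints to SP for every demand. Any probability distribution on served paths satisfies them. So $\mathrm{SP}[r]$ is a formulation and contains PF.

### 3.1. Relation between the new formulation and PF

**Theorem 3.1.** The formulation $\mathrm{SP}[r]$ is linear, has size $|D|\,2^{O(r)}$, and can be constructed in time $|D|\,2^{O(r)}$. It satisfies $v(\mathrm{SP})\le v(\mathrm{SP}[r])\le v(\mathrm{PF})$. If services are uncapacitated, then

$$v(\mathrm{PF})\le v(\mathrm{SP}[r])+2n/r.$$

The theorem rests on the following property.

**Property 3.1.** Let $(x^k,z^k)$ satisfy constraints 1–4. For all $w\in\mathbb R_+^A$ and $\pi\in\mathbb R_+^N$, some served path $(P,i)$ satisfies

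$$w(P)+\pi_i\le w\cdot x^k+\pi\cdot z^k+\frac2r\sum_{v\in N}\pi_v.$$

The proof is in Appendix A, and its idea is as follows. All nodes but the $r$ most expensive ones are almost free. It is therefore enough to keep a walk simple until it first leaves the set of expensive nodes. Inside that set, the signature identifies the nodes already visited. The checksums ensure that a walk which has left the set is seldom mistaken for one which has not.

*Proof of Theorem 3.1.* Since $n\le2^r$, there are $2^{O(r)}$ views, each with $2^{O(r)}$ values. This gives the size.

To compute the span, we use the method of [15]. Read $i,v_1,\dots,v_n$ in this order. Each view, together with membership in $\Omega$, is computed by an automaton with $2^{O(r)}$ states. Concatenate the indicator vectors of the current states of all these automata. Each symbol acts linearly on the concatenation, and rejected words are sent to zero. Gaussian elimination therefore produces a basis of the span step by step, in time $2^{O(r)}$.

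The first two inequalities follow from $\mathrm{PF}\subseteq\mathrm{SP}[r]\subseteq\mathrm{SP}$. For the last one, take a feasible solution $(x,y,z)$ of $\mathrm{SP}[r]$. By Property 3.1 and separation, the vector $(x^k,z^k+\frac2r\mathbf 1)$ is componentwise at least a convex combination of served paths. Use these combinations, and set $y'_i=\min\{1,y_i+2/r\}$. Link loads do not increase, and the service capacities are not binding. We obtain a solution of PF of value at most $\sum_iy_i+2n/r$. ∎

## 4. Limits of any formulation

**Theorem 4.1.** There is a constant $c>0$ such that the following holds whenever $2\le S\le2^{cn}$. There is a layout on a bidirected biconnected network, with at most $n$ nodes and at most $n$ demands, such that for every linear or semidefinite formulation $F$ of size at most $S$, some rational volumes in $[1,2]$ give

$$v(F)\le2,\qquad \frac{cn}{\log_2S}\le v(\mathrm{PF})\le\mathrm{OPT}\le28\,v(\mathrm{PF}).$$

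Here $u=2$ and services are uncapacitated. The bound $v(F)\le 2$ remains true if VI1 and VI2 are added.

We use Main Theorem 2 of the preprint [12], with its parameters set to $\Delta=1/3$ and $\eta=1/6$.

**Theorem 4.2 (Pelleriti and Pokutta).** There are constants $L\ge2$ and $c'>0$ such that, for every sufficiently large multiple $m$ of $L$, there are $m$ linear forms over $\mathbb F_2$ with the following properties. Each form is a sum of three variables, and each variable occurs in $L$ forms. Moreover, suppose we are given:

- the feasible set $Q$ of a linear or semidefinite system of size less than $2^{c'm}$, where equations are not counted;
- a point $p_\zeta\in Q$ for each assignment $\zeta$ of the variables;
- for each right-hand side $b\in\mathbb F_2^m$, an affine function $\Lambda_b$ such that $\Lambda_b(p_\zeta)$ is the number of equations violated by $\zeta$.

Then, for some $b$, every assignment violates at least $m/3$ equations, while $\Lambda_b<m/6$ at some point of $Q$.

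### 4.1. From assignments to simple paths

Fix these forms. An *option* of a form is one of the eight assignments of its three variables. As in [5], two options of different forms *conflict* if they disagree on a common variable. Number the conflicts $f=1,\dots,J$. We have $1\le J=O(m)$.

The digraph $H$ has nodes $s=s_0,\dots,s_J$, $t=t_0,\dots,t_J$ and $h$, together with the following parts.

**Switches.** Each conflict $f$ has a switch, which is a simplified version of the one of Fortune, Hopcroft and Wyllie [7]. It has two *sides* $\varepsilon\in\{0,1\}$, one for each of the two options. Side $\varepsilon$ has nodes $\alpha^\varepsilon,\beta^\varepsilon,\gamma^\varepsilon$, and the arcs are

$$t_f\to\beta^\varepsilon\to\gamma^\varepsilon\to t_{f-1},\qquad s_{f-1}\to\gamma^\varepsilon\to\alpha^{1-\varepsilon}\to s_f,\qquad \alpha^\varepsilon\to\beta^\varepsilon.$$

**Lanes.** Put $g_0=s_J$, and add nodes $g_1,\dots,g_m$ and arcs $g_m\to h\to t_J$. Each option of the $j$-th form has a *lane* from $g_{j-1}$ to $g_j$. The lane begins with an *entry arc* to a new node. It then traverses, in a fixed order, the arcs $\alpha^\varepsilon\to\beta^\varepsilon$ of all the sides that belong to this option. Consecutive pieces are joined by new arcs.

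The digraph $H$ has $O(m)$ nodes and arcs, and it meets the assumptions of Section 2.2.

**Property 4.1.** Every simple $s$–$t$ path of $H$ through $h$ uses exactly $m$ entry arcs, and their options are the restrictions of one assignment. Every assignment arises in this way.

*Proof.* Let $P_1$ and $P_2$ be the parts of the path before and after $h$. We show by induction on $f$ that $P_1$ begins by crossing switches $1,\dots,f$ from $s_0$ to $s_f$, and that $P_2$ ends by crossing them from $t_f$ to $t_0$.

In switch $f$, the path $P_2$ enters $t_{f-1}$ from some $\gamma^\varepsilon$. Hence $P_1$ goes from $s_{f-1}$ to $\gamma^{1-\varepsilon}$. It cannot use $t_{f-1}$, so it continues to $\alpha^\varepsilon$. Since $s_{f-1}$ and $\alpha^\varepsilon$ belong to $P_1$, the path $P_2$ reaches $\gamma^\varepsilon$ through $t_f,\beta^\varepsilon$. Then $P_1$ must continue from $\alpha^\varepsilon$ to $s_f$, which completes the induction.

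These initial and final segments occupy every node $s_f$, every node $\gamma^\varepsilon$, and the nodes $\alpha^\varepsilon,\beta^\varepsilon$ of one side of each switch. After $s_J$, the path therefore cannot leave a lane before its end, and it traverses one lane for each form. It cannot traverse the lanes of two conflicting options, since one of them is blocked in their switch. So the chosen options define an assignment.

Conversely, take an assignment. In each switch, choose $\varepsilon$ so that the option of side $\varepsilon$ is not a restriction of it, and route the two segments as above. The lanes of the restrictions remain free and complete a simple path. ∎

### 4.2. Proof of the lower bound

*Proof of Theorem 4.1.* Choose the smallest admissible $m\ge3$ with $2^{c'm}>S$. Apply the construction of Section 2.2 to $H$, with $T=\lfloor(n-2)/g\rfloor$. We have $g=O(m)=O(\log S)$. If $c$ is small enough, then $T\ge n/(4g)$ and $T\ge1$.

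Let $F$ be a formulation of size at most $S$. Add to its defining system the equations of a reference point, and call the resulting feasible set $Q$. The size does not increase.

For an assignment $\zeta$, route every main demand on the path given by Property 4.1. This yields a reference point in $\mathcal X$. Let $p_\zeta\in Q$ be a preimage of it.

For a right-hand side $b$, let $W_b$ be the set of entry arcs of the options that violate their equation. Summing over all copies, put

$$\Lambda_b=\frac1T\sum_{e\in W_b}\xi'_e .$$

Then $\Lambda_b(p_\zeta)$ is the number of equations violated by $\zeta$. Theorem 4.2 provides a vector $b$ for which every assignment violates at least $m/3$ equations, and a reference point of $F$ with $\Lambda_b<m/6$.

Set $\chi_e=3/m$ on $W_b$ and $\chi_e=0$ elsewhere. By Property 4.1, every simple $s$–$t$ path of $H$ through $h$ has $\chi$-weight at least $1$. On the other hand, $\sum_e\chi_e\xi'_e<T/2$. Choose rational numbers $\xi_e\in[\xi'_e,1]$ that preserve this strict inequality, and let them define the volumes.

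Property 2.1 now gives $v(F)\le2$, also with VI1 and VI2, and

$$T/14\le v(\mathrm{PF})\le\mathrm{OPT}\le T+1\le2T.$$

Since $T=\Omega(n/\log S)$, the theorem follows. ∎

### 4.3. The trade-off

Let $\Gamma(n,S)$ be the infimum of the numbers $\Gamma$ with the following property. Every layout with at most $n$ nodes and at most $n^2$ demands has a formulation $F$ of size at most $S$ such that $v(\mathrm{PF})-v(F)\le\Gamma$ on all its feasible instances with uncapacitated services.

**Corollary 4.3.** There are constants $c_1,c_2>0$ such that

$$\Gamma(n,S)=\Theta(n/\log S)\qquad\text{for } n^{c_1}\le S\le2^{c_2n}.$$

This holds for linear formulations and for semidefinite ones. It also holds if the difference is replaced by the ratio $v(\mathrm{PF})/v(F)$.

*Proof.* The lower bounds follow from Theorem 4.1, taking $c_2\le c/4$ so that $cn/\log_2S\ge4$.

For the upper bounds, add isolated nodes until there are exactly $n$. If $c_1$ is large and $c_2$ is small, there is a perfect square $r=\Theta(\log S)$ in $[\log_2n,n]$ for which $\mathrm{SP}[r]$ has size at most $S$. Apply Theorem 3.1, noting that $v(\mathrm{SP}[r])\ge1$ for the ratio. A linear formulation is also a semidefinite one of the same size. ∎

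## 5. Conclusions

The dominance of SP over PR proved in [1] can be extended, and we have determined by how much. With uncapacitated services, polynomial size allows the worst-case loss against PF to fall from $\Theta(n)$ to $\Theta(n/\log n)$, and no further. A loss of $O(n^{1-\varepsilon})$, for fixed $0<\varepsilon<1$, requires size $2^{\Omega(n^\varepsilon)}$, and size $2^{O(n^\varepsilon)}$ suffices. Semidefinite constraints do not change these orders.

The results have limits. The upper bound compares $\mathrm{SP}[r]$ with PF and not with the integer optimum, and it does not cover binding service capacities. The lower bound does not cover cuts generated from the volumes, other than VI1 and VI2. Finally, the constants are large, and we do not propose $\mathrm{SP}[r]$ for computation.

## Appendix A. Proof of Property 3.1

The measure behind $\tilde E$ is signed, so pointwise inequalities cannot be integrated in general. We use identities that hold on $\Omega$, together with the following consequence of constraint 2.

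> **(R)** If a function on $\Omega$ is determined by one view, and is nonnegative whenever the value of that view is not impossible, then its integral is nonnegative.

The rule extends to sums of such functions, where different summands may use different views.

**Step 1: normalization.** Let $\mathrm{opt}$ be the minimum of $w(P)+\pi_i$ over served paths. Let $C$ consist of $s$ and the $r-1$ other nodes with the largest prices $\pi_v$. A node outside $C$ has price at most $\frac1r\sum_v\pi_v$. Set all these prices to zero. This lowers $\mathrm{opt}$ by at most $\frac1r\sum_v\pi_v$ and does not increase $\pi\cdot z^k$.

Discard the arcs that no walk in $\Omega$ can use because $t$ is unreachable from their head. Replace $w(v,v')$ by the nonnegative reduced length

$$w(v,v')+\mathrm{dist}(v',t)-\mathrm{dist}(v,t).$$

The lengths of all walks in $\Omega$ change by the same constant, so $\mathrm{opt}$ and $w\cdot x^k$ change equally. Some simple path now has length zero, and hence $\mathrm{opt}\le\pi_s$.

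Put $w(t,t)=0$ and $w_\ell=w(v_\ell,v_{\ell+1})$, and let

$$R_j=\pi_i+\sum_{\ell=j}^{n-1}w_\ell .$$

Since $\tilde ER_0=w\cdot x^k+\pi\cdot z^k$, it suffices to prove

$$\mathrm{opt}\le\tilde ER_0+\pi_s/r.\tag{A.1}$$

**Step 2: false matches are rare.** Fix a coloring $\kappa$ that is injective on $C$. Then $C$ has exactly one node of each color.

When $\sigma_j\ne\bot$, let $B_j$ be the subset of $C$ that has the same colors as $v_0,\dots,v_j$. Let $\mu_j=1$ if $\sigma_j=\sigma(B_j)$, and let $\mu_j=0$ otherwise, including when $\sigma_j=\bot$. Both $B_j$ and $\mu_j$ are determined by $\sigma_j$.

Let $E_{j,\gamma}$ be the indicator that $\mu_j=1$ and $b_{j,\gamma}\in N\setminus C$. Write $\mathbb E$ for $\tilde E$ averaged over a uniformly chosen seed. We claim that, for every nonnegative function $\phi$ of $(v_\ell,v_{\ell+1},i)$,

$$\mathbb E[E_{j,\gamma}\,\phi]\le\frac rp\,\tilde E\phi.\tag{A.2}$$

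Let $E'$ be the indicator that $b=b_{j,\gamma}$ lies in $N\setminus C$ and that the checksum of the row of $\gamma$ agrees with that of $B_j$. By (R), we may replace $E_{j,\gamma}$ by $E'$.

Fix all entries of the seed except the entry $X$ of the column of $\gamma$. The row of $\gamma$ has just one color in this column. So the two checksums agree exactly when $f_b(X)-f_{b'}(X)$ equals a quantity independent of $X$, where $b'$ is the node of $C$ with color $\gamma$. This polynomial is nonconstant and has degree at most $r$. Hence agreement occurs for at most $r$ values of $X$.

These values are determined by the view at $X=0$, which contains $b$, the color set, and the sum of the other terms of the row. Thus $r\phi-\sum_XE'\phi$ is a nonnegative function of a single view. Applying (R) proves (A.2).

We use (A.2) in the following form. Let $\mathcal A$ be an event determined by $(\sigma_j,v_j,v_{j+1},v_\ell,v_{\ell+1},i)$, and let $v$ be one of the node entries of this tuple. Say that $\mathcal A$ *exposes* $v$ if it implies $E_{j,\kappa(v)}=1$ whenever the view with $\gamma=\kappa(v)$ is not impossible. In that case, split $\mathcal A$ according to the value of $\kappa(v)$ and apply (R) and (A.2) to each of the $r$ parts. This gives

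$$\mathbb E[\mathbf 1_{\mathcal A}\,\phi]\le\delta\,\tilde E\phi,\qquad\text{where }\delta=r^2/p.\tag{A.3}$$

**Step 3: two potentials.** Let $B\subseteq C$. Define

$$\Psi_B(v)=\min\big\{\pi_s,\ \min_P w(P)\big\},$$

where $P$ ranges over the $v$–$t$ paths with no node in $B\setminus\{t\}$. For $v\in B$, define

$$\Phi(B,v)=\min\Big\{\pi_s,\ \min_P\big(w(P)+\min_{v'\in B\cup P}\pi_{v'}\big)\Big\},$$

where $P$ ranges over the simple $v$–$t$ paths with no node in $B\setminus\{v,t\}$. A minimum over no paths is $+\infty$.

Both potentials lie in $[0,\pi_s]$. We have $\Phi(\{s\},s)=\mathrm{opt}$ and $\Psi_B(t)=0$. If $t\in B$, then $\Phi(B,t)\le\pi_i$ for every $i\in B$.

Let $(v,v')$ be an arc with $v\in B\setminus\{t\}$. Prefixing it to a path from $v'$ gives

$$\Phi(B,v)\le w(v,v')+\Phi(B\cup\{v'\},v')\qquad\text{if }v'\in C\setminus B,\tag{A.4}$$

$$\Phi(B,v)\le w(v,v')+\Psi_B(v')\qquad\text{if }v'\notin C.\tag{A.5}$$

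In (A.5) we used that $\pi_{v'}=0$. Finally, the triangle inequality gives, at every step of a walk,

$$w_\ell+\Psi_B(v_{\ell+1})-\Psi_B(v_\ell)\ge-\pi_s\,\mathbf 1[v_\ell\in B\setminus\{t\}].\tag{A.6}$$

**Step 4: telescoping.** Put

$$\nu_j=\mu_j\mathbf 1[v_j\in C],\qquad I_j=\mathbf 1[v_{j+1}\in C\setminus B_j],\qquad Z_j=R_j-\Phi(B_j,v_j),$$

and $\nu_r=0$. If $\nu_j=1$, then $v_j\in B_j$ and $Z_j$ is defined. Products with a zero factor are read as zero.

We have $\nu_0=1$ and $Z_0=R_0-\mathrm{opt}$. Appending a node of $C$ with a new color changes the signatures of the prefix and of $B_j$ in the same way. Hence $\nu_{j+1}=\mu_jI_j$. This also holds for $j=r-1$, where $B_j=C$. Therefore

$$R_0-\mathrm{opt}=\sum_{j<r}\Big(\nu_jI_j(Z_j-Z_{j+1})-(\mu_j-\nu_j)I_jZ_{j+1}+\nu_j(1-I_j)Z_j\Big).\tag{A.7}$$

We bound the three terms for a fixed $j$.

*First term.* If $\nu_jI_j=1$, then $v_j\ne t$ and

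$$Z_j-Z_{j+1}=w_j+\Phi(B_j\cup\{v_{j+1}\},v_{j+1})-\Phi(B_j,v_j).$$

This is determined by one view and is nonnegative by (A.4). So the integral of the first term is nonnegative.

*Second term.* The difference $(\mu_j-\nu_j)(R_0-I_jZ_{j+1})$ is a sum of nonnegative functions of single views. The event $\mu_j-\nu_j=1$ exposes $v_j$. Apply (A.3) to each summand of $R_0$. The average of the second term, with its sign, is then at least $-\delta\,\tilde ER_0$.

*Third term.* The event $\nu_j(1-I_j)=1$ splits into three cases.

(a) $v_j=t$. Then $R_j=\pi_i$, so $Z_j\ge-\pi_s\mathbf 1[i\notin B_j]$. The walk has ended, so $i$ is among $v_0,\dots,v_j$. If $i\notin B_j$, it follows that $i\notin C$, and this event exposes $i$. The contribution is at least $-\delta\pi_s$.

(b) $v_j\ne t$ and $v_{j+1}\in B_j$. By (R), we may replace $Z_j$ by $-\pi_s$. The prefix contains a node with the color of $v_{j+1}$. That node is not $t$. It is also different from $v_{j+1}$, unless the view with $\ell=j+1$ is impossible. It therefore lies outside $C$, and the event exposes $v_{j+1}$. The contribution is at least $-\delta\pi_s$.

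(c) $v_j\ne t$ and $v_{j+1}\notin C$. Writing $\Psi=\Psi_{B_j}$, we have the identity

$$Z_j=\big(w_j+\Psi(v_{j+1})-\Phi(B_j,v_j)\big)+\pi_i+\sum_{\ell=j+1}^{n-1}\big(w_\ell+\Psi(v_{\ell+1})-\Psi(v_\ell)\big).$$

Each summand is determined by one view. By (A.5), (A.6) and (R), we may replace $Z_j$ by

$$-\pi_s\sum_{\ell>j}\mathbf 1[v_\ell\in B_j\setminus\{t\}].$$

As in case (b), the event that case (c) occurs and $v_\ell\in B_j\setminus\{t\}$ exposes $v_\ell$. Apply (A.3) with $\phi=\mathbf 1[v_\ell\in C\setminus\{t\}]$. By constraint 3, the integrals of these functions sum to at most $r$. The contribution is at least $-r\delta\pi_s$.

Summing over $j$ in (A.7) gives

$$\tilde ER_0-\mathrm{opt}\ge-r\delta\,\tilde ER_0-r(r+2)\,\delta\,\pi_s .$$

If $\tilde ER_0\ge\pi_s$, then (A.1) holds because $\mathrm{opt}\le\pi_s$. Otherwise the right-hand side is at least $-r^3(r+3)\pi_s/p$, which is at least $-\pi_s/r$ because $p\ge4r^5$. This proves (A.1), and with it Property 3.1. ∎
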